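# The trade-off between minimality and stability in reward canonicalization

Claude

*Autonomous unpublished manuscript*

## Abstract

Distances between reward functions are usually computed after *canonicalization*, which replaces each reward by a fixed representative of its equivalence class. Jenner, Skalse and Gleave suggest choosing the smallest representative, since this optimizes their regret bound. However, that representative can be extremely sensitive to errors in the reward. We ask how close to minimal a canonicalization can be while remaining stable, and answer this question for the $L^\infty$ norm. Let $H=1/(1-\gamma)$ and let $N$ be the number of states. For potential shaping, exact minimality can force a Lipschitz constant exponential in $N$. Minimality up to a factor $1+\varepsilon$ costs $\Theta(H/\varepsilon)$ in the worst case over all transition graphs, and never more than $O(\varepsilon^{-3}\log^2N)$, whatever the discount. If known stochastic dynamics are used to remove $S'$-redistribution too, a sharp threshold appears. The factor $H$ is attainable with Lipschitz constant $2H$, whereas every fixed factor between $1$ and $H$ costs $\Theta(N)$.

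## 1 Introduction

A learned reward function can look very different from the true one and still rank policies in the same way. Reward distances such as EPIC [5] and DARD [18] therefore remove irrelevant differences before comparing two rewards. Jenner, Skalse and Gleave [7] allow any canonicalization function $c$ for this step, including nonlinear ones. Their regret bound is proportional to the factor $K$ by which $c$ can enlarge a reward, so they recommend a *minimal* canonicalization, with $K=1$.

This criterion ensures that a small distance certifies low regret. It does not ensure that an accurate reward model receives a small distance. For that, $c$ must be *stable*, meaning that it has a small Lipschitz constant. The two requirements coincide for linear maps. For nonlinear maps, they turn out to conflict.

We quantify this conflict for the $L^\infty$ norm, where the constant in the regret bound involves neither a coverage distribution nor the number of states. For potential shaping, we find the optimal trade-off in terms of the horizon (Theorem 1). We also show that the cost of near-minimality is only polylogarithmic in the number of states (Theorem 2). For known stochastic dynamics, we find the exact value of $K$ below which stability must deteriorate with the number of states, and the rate at which it does so (Theorem 3).

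**Related work** STARC metrics [17] use linear canonicalizations. Minimal linear ones are known for weighted $L^2$ norms [8, 17], where they are orthogonal projections and the conflict does not arise. The equivalence theorems for reward distances in [7, 17] leave their constants unspecified. In $L^\infty$, the best earlier guarantee we know that holds on every transition graph, regardless of size, comes from shaping with a value function [7, 17]. It gives $K=2H$. We reduce this to $1+\varepsilon$ for potential shaping, and to the optimal value $H$ with known dynamics.

Lipschitz selections of near-best approximations have been studied in approximation theory. Al'brecht [1] found the order $1/\varepsilon$ for the uniform norm, with constants depending on the dimension; see also [11]. That dependence on dimension is our main concern. Kumabe and Yoshida [10] study Lipschitz graph algorithms under $L^1$ perturbations. We borrow entropy regularization from this literature [2, 10], the midrange operator from tug-of-war games [13], Gibbs sampling from private optimization [6, 12], and the comparison of edges and diagonals of a cube from Enflo [4].

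## 2 Background

**Rewards and equivalence** Fix $\gamma\in(0,1)$ and write $H=1/(1-\gamma)$. A *transition graph* is a finite set $E\subseteq\mathcal S\times\mathcal A\times\mathcal S$ of possible transitions, with at least one leaving each state. Rewards are functions on $E$, and $\|\cdot\|$ is the $L^\infty$ norm. Our examples have different numbers of actions in different states. Duplicating actions removes this difference without affecting any proof.

*Potential shaping* [14] adds to a reward the term

$$\operatorname{grad}\Phi(s,a,s')=\gamma\Phi(s')-\Phi(s).$$

If the dynamics $\tau$ are known, *$S'$-redistribution* [16] additionally allows any change that preserves $\mathbb E_{S'\sim\tau(s,a)}R(s,a,S')$. We consider two equivalence relations $\sim$: shaping alone, and shaping together with redistribution. They coincide for deterministic dynamics. In both cases,

$$q(R)=\min\{\|R'\|:R'\sim R\}$$

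is a seminorm.

**EPIC-like distances** A *canonicalization* is a map $c$ that is constant on equivalence classes and satisfies $c(R)\sim R$. For rewards with $q(R_i)>0$, it defines the distance

$$d_c(R_1,R_2)=\left\|\frac{c(R_1)}{\|c(R_1)\|}-\frac{c(R_2)}{\|c(R_2)\|}\right\|.$$

Let $J_i$ denote expected return under $R_i$, and suppose $\|c(R)\|\le K\|R\|$ for all $R$. By [7, Theorem 1 and Appendix E], $J_2(\pi_2)\ge J_2(\pi_1)$ implies

$$J_1(\pi_1)-J_1(\pi_2)\le 2HK\,\|R_1\|\,d_c(R_1,R_2).\tag{1}$$

## 3 Limitations of minimal canonicalization

Call two parallel transitions with rewards $+1$ and $-1$ a *pin*. Shaping adds the same amount to both, so

$$\|R+\operatorname{grad}\Phi\|\le1+\varepsilon\quad\Longrightarrow\quad|\operatorname{grad}\Phi|\le\varepsilon\ \text{ on every pin of }R.\tag{2}$$

Consider states $s_0,\dots,s_k$, with a pin from $s_0$ to itself and a pin from each $s_{i-1}$ to $s_i$. Give $s_k$ a single loop, with reward $+1$ under $R_+$ and $-1$ under $R_-$.

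By (2) with $\varepsilon=0$, every minimal canonicalization leaves both rewards unchanged. Thus $d_c(R_+,R_-)=2$, the largest possible value, and (1) is vacuous. Yet shaping $R_+-R_-$ with $\Phi(s_i)=2H\gamma^{k-i}$ leaves only the value $-2\gamma^k$ on the loops at $s_0$. The two rewards are exponentially close to being equivalent, and the actual regret is at most $4H\gamma^k$. Every minimal canonicalization amplifies their difference by at least $\gamma^{-k}$.

## 4 Relaxed framework: stable canonicalizations

**Definition 1.** A canonicalization is *$K$-minimal* if $\|c(R)\|\le K\|R\|$ for all $R$. It is *$\Lambda$-stable* if $\|c(R)-c(R')\|\le\Lambda\|R-R'\|$ for all $R,R'$.

Since $c$ is constant on classes, the norms on the right may equivalently be replaced by $q$. The two constants control opposite errors relative to the intrinsic distance

$$d_*(R_1,R_2)=q\left(\frac{R_1}{q(R_1)}-\frac{R_2}{q(R_2)}\right).$$

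**Proposition 1.** *Let $c$ be positively homogeneous and $K$-minimal. If $c$ is $\Lambda$-stable, then*

$$\frac{d_*}{2K}\le d_c\le2\Lambda\,d_*.$$

*Conversely, if $d_c\le L\,d_*$, then $c$ is $(4K^2L+K)$-stable.*

So for bounded $K$, normalization cannot hide instability. All canonicalizations constructed below are positively homogeneous. Proofs are in the appendices.

## 5 Bounds for potential shaping

A small amount of slack removes all dependence on the size of the graph. Among the potentials satisfying

$$\|R+\operatorname{grad}\Phi\|\le(1+\varepsilon)\,q(R),\tag{3}$$

there is a pointwise least one, $\Phi_R$. We call $R\mapsto R+\operatorname{grad}\Phi_R$ the *least-potential canonicalization*. It can be computed with two linear programs.

**Theorem 1.** *Consider potential shaping, and let $0<\varepsilon\le1$.*

*(a) On every transition graph, the least-potential canonicalization is $(1+\varepsilon)$-minimal and $(19H/\varepsilon)$-stable.*

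*(b) Let $\gamma\ge1/2$ and let $1\le m\le H$ be an integer. There is a deterministic MDP with at most $2^mm/\varepsilon$ states on which every $(1+\varepsilon)$-minimal, $\Lambda$-stable canonicalization has $\Lambda\ge m/(32\varepsilon)$.*

Taking $m=\lfloor H\rfloor$ shows that the optimal constant is $\Theta(H/\varepsilon)$. The costs of a long horizon and of near-minimality therefore multiply. Part (b) also shows that nonlinearity is needed, since a linear $K$-minimal map is $K$-stable.

The example in (b) is very large. The next result shows that any such example must be.

**Theorem 2.** *There is an absolute constant $C$ with the following property. For $0<\varepsilon\le1$, every transition graph with $N\ge2$ states has a $(1+\varepsilon)$-minimal canonicalization for potential shaping that is $\Lambda$-stable with*

$$\Lambda\le C\,\varepsilon^{-3}\,\log N\cdot\log\bigl(2\min\{H,N\}\bigr).$$

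The construction corrects $\Phi_R(s)$ using the cost of an entropy-regularized flow out of $s$. The main step is to show that the flows out of neighboring states differ very little in total, however long they are.

For fixed $\varepsilon$ and $H\ge\log N$, Theorem 1(b) gives a lower bound of order $\log N$. Theorem 2 is then optimal up to its last factor.

## 6 What changes when the dynamics are known

We now remove $S'$-redistribution as well. Let $r(s,a)=\mathbb E_{S'}R(s,a,S')$, and solve

$$Q(s,a)=r(s,a)+\gamma\,\mathbb E_{S'}\Phi(S'),\qquad\Phi(s)=\tfrac12\Bigl(\max_aQ(s,a)+\min_aQ(s,a)\Bigr).\tag{4}$$

The *midrange canonicalization* is $c(R)(s,a,s')=Q(s,a)-\Phi(s)$. It can be computed by value iteration.

Let $\Lambda^*(N,K)$ be the infimum of those $\Lambda$ for which every finite MDP with discount $\gamma$ and at most $N$ states has a $K$-minimal, $\Lambda$-stable canonicalization.

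**Theorem 3.** *Consider potential shaping together with $S'$-redistribution.*

*(a) The midrange canonicalization is $H$-minimal and $2H$-stable on every MDP.*

*(b) If $1<K<H$ and $N\ge3$, then*

$$\frac{N\Delta}{16}\le\Lambda^*(N,K)\le16N\Delta+3H,\qquad\text{where}\quad\Delta=\frac1{K-1}-\frac1{H-1}.$$

Thus stability independent of the number of states is possible exactly when $K\ge1/(1-\gamma)$. In this sense the midrange canonicalization is optimal, including its constant. The obstruction comes from stochasticity, since Theorem 1 allows every $K>1$ in deterministic MDPs.

The linear lower bound uses exponentially many actions. The location of the threshold does not depend on this: with four actions, $\Lambda$ must still grow at least like $\Delta\log N$ (Appendix D.2).

## 7 Conclusion

The canonicalization with the best regret constant can produce a badly behaved distance. For potential shaping, giving up a factor $1+\varepsilon$ repairs this at a cost of $\Theta(H/\varepsilon)$. Once stochastic dynamics enter the equivalence relation, a guarantee independent of the number of states requires giving up a factor of exactly $H$. We have not determined whether the second logarithm or the exponent of $\varepsilon$ in Theorem 2 can be improved. Other norms also remain open.

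## A Homogeneity and distances

For any seminorm $p$ and any $x,y$ with $p(x),p(y)>0$, the triangle inequality gives

$$p\left(\frac x{p(x)}-\frac y{p(y)}\right)\le\frac{2p(x-y)}{\max\{p(x),p(y)\}}.\tag{5}$$

This lets us construct canonicalizations at a single scale.

**Lemma 1.** *Let $c_1$ be defined on $\{q=1\}$, constant on classes and $\Lambda$-Lipschitz, with $c_1(R)\sim R$ and $\|c_1(R)\|\le K$. Set $c(R)=q(R)\,c_1(R/q(R))$, and $c(R)=0$ if $q(R)=0$. Then $c$ is a positively homogeneous, $K$-minimal, $(2\Lambda+K)$-stable canonicalization.*

*Proof.* Only stability needs checking. Since $c_1$ is constant on classes, it is $\Lambda$-Lipschitz with respect to $q$. If $q(R),q(R')>0$, then by (5),

$$\|c(R)-c(R')\|\le q(R)\,\Lambda\,d_*(R,R')+K|q(R)-q(R')|\le(2\Lambda+K)\,q(R-R').$$

If $q(R')=0$, the left side is at most $Kq(R)=Kq(R-R')$. □

*Proof of Proposition 1.* By homogeneity, assume $q(R_i)=1$. Put $n_i=\|c(R_i)\|\in[1,K]$ and $\hat R_i=c(R_i)/n_i$, so that $q(\hat R_i)=1/n_i$.

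Applying (5) to $\|\cdot\|$ and the $c(R_i)$ gives $d_c\le2\Lambda d_*$. Applying it to $q$ and the $\hat R_i$ gives $d_*\le2Kq(\hat R_1-\hat R_2)\le2Kd_c$.

For the converse, $|1/n_1-1/n_2|\le d_c$, so $|n_1-n_2|\le K^2d_c$. Hence

$$\|c(R_1)-c(R_2)\|\le n_1d_c+|n_1-n_2|\le2K^2L\,q(R_1-R_2).$$

Now apply Lemma 1. □

## B Horizon bound proofs

### B.1 The least potential

Considering a transition out of a state where $|\Phi|$ is largest gives

$$\|\Phi\|\le H\|\operatorname{grad}\Phi\|.\tag{6}$$

So the nonempty set of solutions of (3) is compact.

It is also closed under pointwise minima. Let $\Phi=\min(\Phi_1,\Phi_2)$ and $e=(s,a,s')$. Choose $i,j$ with $\Phi(s)=\Phi_i(s)$ and $\Phi(s')=\Phi_j(s')$. Then

$$\operatorname{grad}\Phi_j(e)\le\operatorname{grad}\Phi(e)\le\operatorname{grad}\Phi_i(e).$$

A solution minimizing $\sum_s\Phi(s)$ is therefore the least solution $\Phi_R$. By uniqueness, $\Phi_R$ is positively homogeneous in $R$ and $\Phi_{R+\operatorname{grad}\Psi}=\Phi_R-\Psi$. Thus it defines a $(1+\varepsilon)$-minimal canonicalization.

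To prove stability, we restore feasibility by a convex combination, as in [15], and then use leastness.

**Lemma 2.** *For $0<\varepsilon\le1$, we have $\|\Phi_R-\Phi_{R'}\|\le(9H/\varepsilon)\|R-R'\|$.*

*Proof.* Write $q=q(R)$ and $\delta=\|R-R'\|$, and assume $\delta>0$. Since $q(R')\le q+\delta$,

$$\|R+\operatorname{grad}\Phi_{R'}\|\le(1+\varepsilon)q+3\delta.$$

Choose $\Phi^*$ with $\|R+\operatorname{grad}\Phi^*\|=q$, and put $\theta=3\delta/(\varepsilon q+3\delta)$. Then $(1-\theta)\Phi_{R'}+\theta\Phi^*$ satisfies (3), so it lies above $\Phi_R$. By (6), we have pointwise

$$\Phi_R-\Phi_{R'}\le\theta\|\Phi^*-\Phi_{R'}\|\le3\delta H\,\frac{(2+\varepsilon)q+3\delta}{\varepsilon q+3\delta}\le\frac{9H\delta}\varepsilon.$$

Exchanging $R$ and $R'$ gives the other direction. □

Since $\|\operatorname{grad}\Phi\|\le2\|\Phi\|$, the stability constant is at most $1+18H/\varepsilon\le19H/\varepsilon$. This proves Theorem 1(a).

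### B.2 Matching lower bound

*Proof of Theorem 1(b).* Put $B=m/(6\varepsilon)$. If $B<4$, the claimed bound is below $1$, and one state with a pin already forces $\Lambda\ge1$.

Otherwise, let $A_k=\sum_{j=1}^k\gamma^{-j}$. Choose the largest $k$ with $A_k\le B$, and write $A=A_k$. Since $A_{k+1}\le2A_k+2$, we have $k\ge1$ and $A\ge B/4$.

**The MDP.** Start with the cube $\{\pm1\}^m$. Write $x^i$ for $x$ with coordinate $i$ flipped, and include all transitions $x\to x^i$. Add a root $o$ and, for each $x$, a separate directed path of $k$ pins from $o$ to $x$. There are $1+k2^m\le2^mm/\varepsilon$ states. If $g_j$ is the value of $\operatorname{grad}\Phi$ on the $j$th pin of the path to $x$, then

$$\Phi(x)=\gamma^{-k}\Phi(o)+\sum_{j=1}^k\gamma^{j-k-1}g_j.\tag{7}$$

For $z\in\{\pm1\}^m$, let $f_z(x)=\langle z,x\rangle/3$. Define $R_z$ to be $\pm1$ on the pins and $\operatorname{grad}f_z$ on the cube. The cube rewards have magnitude at most $2/3+m/(3H)\le1$, so $\|R_z\|=1$. Write $c(R_z)=R_z+\operatorname{grad}\Phi_z$, and let $u_z=f_z+\Phi_z$ on the cube.

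**Using minimality.** By (2) and (7), $\Phi_z$ varies by at most $2A\varepsilon\le m/3$ over the cube. Hence

$$u_z(z)-u_z(-z)\ge m/3.\tag{8}$$

**Using stability.** Let $\Psi$ vanish at $o$ and have constant gradient $(f_z-f_{z^i})(x)/A$ along the path to each $x$. By (7), $\Psi=f_z-f_{z^i}$ on the cube. Subtracting $\operatorname{grad}\Psi$ from $R_z-R_{z^i}$ shows that $q(R_z-R_{z^i})\le2/(3A)$. Moreover,

$$c(R_z)(x^i\to x)-c(R_z)(x\to x^i)=(1+\gamma)\bigl(u_z(x)-u_z(x^i)\bigr).$$

Stability therefore implies

$$\bigl|u_z(x)-u_z(x^i)-u_{z^i}(x)+u_{z^i}(x^i)\bigr|\le\frac2{1+\gamma}\cdot\frac{2\Lambda}{3A}\le\frac{8\Lambda}{9A}.\tag{9}$$

**Combining the two.** Let $g(y)=\mathbb E_z\,u_z(zy)$, where $z$ is uniform and $zy$ is the coordinatewise product. With $x=zy$, the expression inside the absolute value in (9) has mean $2(g(y)-g(y^i))$. Flipping the $m$ coordinates of $y$ one at a time and using (8), we obtain

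$$\frac m3\le g(\mathbf 1)-g(-\mathbf 1)\le\frac{4m\Lambda}{9A}.$$

Thus $\Lambda\ge3A/4\ge m/(32\varepsilon)$. □

## C Polylogarithmic bound proof

For $\gamma<1/2$, Theorem 2 follows from Theorem 1(a). We therefore assume $\gamma\ge1/2$. It suffices to achieve $K=1+5\varepsilon$ for $\varepsilon\le1/5$, and then rescale $\varepsilon$.

### C.1 Regularized flows

Call two distinct states *adjacent* if a transition joins them in either direction. Build a network on $\mathcal S\cup\{o\}$, where $o$ is a new sink, with two kinds of arcs:

- Each ordered pair of adjacent states is an *inner arc* $u$, with weight $w_u=1$ and some cost $\ell_u\in[\varepsilon,2+3\varepsilon]$.
- Each pair $(s,o)$ is an *exit arc* $u$, with weight $w_u=H$ and cost $\ell_u=0$.

Put

$$\eta=N^{-2},\qquad T=\frac{\varepsilon}{\log(1+N^2)},\qquad h(x)=\int_0^x\log(1+y/\eta)\,dy.$$

Then $0\le Th'\le\varepsilon$ on $[0,1]$. Define

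$$W(s)=\min_F\sum_u\bigl(\ell_uF_u+Tw_uh(F_u)\bigr),$$

where $F$ ranges over nonnegative unit flows from $s$ to $o$. The minimizer $F^s$ is unique by strict convexity. Removing a cycle lowers the cost, so $F^s$ is acyclic and is an average of simple paths.

Exiting immediately shows that $0\le W(s)\le\varepsilon H$. Each inner arc costs at least $\varepsilon$, and a simple path has fewer than $N$ inner arcs. Hence

$$\sum_{u\text{ inner}}F^s_u\le\min\{H,N\}.\tag{10}$$

For adjacent $s,s'$, the flow $F^{s'}$ does not use $(s,s')$. Adding this arc gives

$$W(s)\le W(s')+\ell_{(s,s')}+\varepsilon.\tag{11}$$

Finally, the KKT conditions provide a function $\phi^s$ on the vertices such that, for every arc $u=(x,y)$,

$$\phi^s(x)-\phi^s(y)\le\ell_u+Tw_uh'(F^s_u),\quad\text{with equality if }F^s_u>0.\tag{12}$$

In particular, $\phi^s$ differs by at most $3$ between adjacent states. It drops by at least $\varepsilon$ along each inner arc that carries flow.

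**Lemma 3.** *There is an absolute constant $C$ such that, for all adjacent $s,s'$,*

$$\sum_uw_u|F^s_u-F^{s'}_u|\le\frac{C\log(2\min\{H,N\})}{\varepsilon T}.$$

*Proof.* Put $I=F^s-F^{s'}$, $\psi=\phi^s-\phi^{s'}$ and $v_u=F^s_u+F^{s'}_u+\eta$. For a set $U$ of arcs, write $|I|(U)$ and $v(U)$ for the sums of $|I_u|$ and $v_u$ over $U$.

**A random path.** If $I_u>0$ for $u=(x,y)$, then (12) and $h''(t)=1/(t+\eta)$ give

$$\psi(x)-\psi(y)\ge Tw_u\bigl(h'(F_u^s)-h'(F_u^{s'})\bigr)\ge Tw_u|I_u|/v_u.$$

If $I_u<0$, the same lower bound holds for $\psi(y)-\psi(x)$. After reversing the arcs with $I_u<0$, we see that $|I|$ is a unit flow from $s$ to $s'$ along which $\psi$ strictly decreases.

There is thus a random simple path $P$ from $s$ to $s'$, possibly through $o$, with $\Pr(u\in P)=|I_u|$. Since $\psi(s)-\psi(s')\le6$, it always satisfies

$$\sum_{u\in P}w_u|I_u|/v_u\le6/T.$$

Let $U$ be a set of arcs of common weight $w$. Restricting this sum to $U$ and taking expectations gives $\sum_{u\in U}I_u^2/v_u\le\frac6{Tw}\Pr(P\text{ meets }U)$. By Cauchy–Schwarz,

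$$|I|(U)^2\le\frac6{Tw}\,v(U)\,\Pr(P\text{ meets }U).\tag{13}$$

Note also that $\Pr(P\text{ meets }U)\le|I|(U)$.

**Exit arcs.** These have total $v$ at most $2+N\eta\le3$. So (13) gives

$$|I|(\text{exit arcs})\le\frac{18}{TH}.\tag{14}$$

**Inner arcs.** The *depth* of an inner arc is the distance from $s$ to its nearer endpoint in the adjacency graph. Arcs in other components carry no flow and can be ignored. Let $k=\lfloor\log_2\min\{H,N\}\rfloor$. For $0\le j\le k$, let $U_j$ contain the arcs of depth $2^j-1,\dots,2^{j+1}-2$. Let $U_{k+1}$ contain all deeper arcs. We claim that

$$v(U_j)\le25\cdot2^j/\varepsilon\qquad(0\le j\le k+1).\tag{15}$$

For $j\le k$, the values of $\phi^s$ at tails of arcs in $U_j$ lie in an interval of length $6(2^{j+1}-1)$. Each path of $F^s$ therefore has at most $12\cdot2^j/\varepsilon$ arcs in $U_j$. The same holds for $F^{s'}$, and the terms $\eta$ contribute at most $1$. For $j=k+1$, the claim follows from (10).

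Write $L_j=|I|(U_j)$. By (13) and (15), $L_0\le150/(\varepsilon T)$. Now let $j\le k$. If $P$ meets $U_{j+1}$ and uses no exit arc, it contains an arc of each of the $2^j$ depths in $U_j$. Using (14) and $2^j\le H$, we get

$$\Pr(P\text{ meets }U_{j+1})\le2^{-j}(L_j+18/T).$$

Substituting this and (15) into (13) yields

$$L_{j+1}^2\le\frac{300}{\varepsilon T}\left(L_j+\frac{18}T\right).$$

Since $300\cdot338\le320^2$, induction gives $L_j\le320/(\varepsilon T)$ for all $j$. Sum over the $k+2$ sets and add $H$ times (14). □

### C.2 The canonicalization

*Proof of Theorem 2.* Let $q(R)=1$ and $\bar R=R+\operatorname{grad}\Phi_R$, so that $\|\bar R\|\le1+\varepsilon$. Give each inner arc the cost

$$\ell_{(x,y)}=1+2\varepsilon+\min\Bigl(\{\bar R(e):e\text{ goes from }x\text{ to }y\}\cup\{-\bar R(e):e\text{ goes from }y\text{ to }x\}\Bigr).$$

These costs lie in the required range. Define $c_1(R)=\bar R+\operatorname{grad}(W/\gamma)$. This reward is equivalent to $R$ and depends only on the class of $R$.

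**Minimality.** For $e=(s,a,s')$,

$$c_1(R)(e)=\bigl[\bar R(e)+W(s')-W(s)\bigr]-\frac{W(s)}{\gamma H}.$$

By (11) in both directions, the bracket has magnitude at most $1+3\varepsilon$. For loops this is immediate. The last term has magnitude at most $2\varepsilon$, so $\|c_1(R)\|\le1+5\varepsilon$.

**Stability.** Let $R'$ be another reward with $q(R')=1$, with associated $\bar R'$, $\ell'$ and $W'$. Put $\delta=\|R'-R\|$ and $\Psi=\Phi_{R'}-\Phi_R$, with $\Psi(o)=0$. Lemma 2 gives $\|\Psi\|\le9H\delta/\varepsilon$. We have

$$(\bar R'-\bar R)(e)=\gamma\bigl(\Psi(s')-\Psi(s)\bigr)+(R'-R)(e)-\Psi(s)/H.$$

It follows that every arc $u=(x,y)$ satisfies

$$\ell'_u-\ell_u=\gamma\bigl(\Psi(y)-\Psi(x)\bigr)+\rho_u,\qquad|\rho_u|\le10w_u\delta/\varepsilon.\tag{16}$$

For inner arcs, this holds because the minimum is $1$-Lipschitz. For exit arcs, take $\rho_u=\gamma\Psi(x)$.

Let $F^{s,t}$ be the optimal flow for the costs $(1-t)\ell+t\ell'$, which also lie in the required range. As the minimizer is unique, the optimal value has derivative $\langle F^{s,t},\ell'-\ell\rangle$ in $t$. The first term of (16) telescopes along any flow, so

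$$W'(s)-W(s)=-\gamma\Psi(s)+Z(s),\qquad Z(s)=\int_0^1\langle F^{s,t},\rho\rangle\,dt.$$

Consequently $\Psi$ cancels from the canonical reward:

$$\bigl(c_1(R')-c_1(R)\bigr)(e)=(R'-R)(e)+Z(s')-Z(s)-\frac{Z(s)}{\gamma H}.$$

By (10) and (16), $|Z(s)|\le20H\delta/\varepsilon$. By Lemma 3 and (16),

$$|Z(s')-Z(s)|\le\frac{10C\delta\log(2\min\{H,N\})}{\varepsilon^2T}.$$

Substitute the value of $T$ and apply Lemma 1. □

## D Threshold proofs

Averaging over $S'$ preserves equivalence classes and does not increase norms. By averaging inputs and outputs, we may work with rewards $r(s,a)$ in both the upper and lower bounds. Equivalence then means adding

$$G\Phi(s,a)=\gamma\,\mathbb E_{S'\sim\tau(s,a)}\Phi(S')-\Phi(s).$$

### D.1 At the threshold

*Proof of Theorem 3(a).* The midrange is $1$-Lipschitz in $L^\infty$, so (4) is the fixed-point equation of a $\gamma$-contraction and has a unique solution. Replacing $r$ by $r+G\Psi$ subtracts $\Psi(s)$ from both $Q(s,a)$ and $\Phi(s)$. Hence $c(r)=Q-\Phi=r+G\Phi$ is a canonicalization.

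From $\|\Phi\|\le\|Q\|\le\|r\|+\gamma\|\Phi\|$, we get $\|Q\|\le H\|r\|$. Each $Q(s,a)$ differs from the midrange by at most half the range of $Q(s,\cdot)$. Thus $\|c(r)\|\le H\|r\|$. Similarly, for two rewards, $\|\Phi-\Phi'\|\le\|Q-Q'\|\le H\|r-r'\|$, which gives $2H$-stability. □

### D.2 Lower bound below the threshold

Let $m=\lfloor(N-1)/2\rfloor\ge N/4$, let $b=\min\{2(K-1),H-1\}$, and put $\rho=b/(H-1)\le1$.

Take a root $o$ and absorbing states $i^+,i^-$ for $1\le i\le m$. The root has an action $(y,\sigma)$ for every $y\in\{\pm1\}^m$ and $\sigma=\pm1$. This action leads to $i^\pm$ with probability $(1\pm\rho y_i)/(2m)$. For $z\in\{\pm1\}^m$, let $r_z$ equal $\sigma$ on action $(y,\sigma)$, and $\pm z_i$ in state $i^\pm$. Then $\|r_z\|=1$.

Write $c(r_z)=r_z+G\Phi_z$, and set $x_i(z)=(\Phi_z(i^+)-\Phi_z(i^-))/(2H)$. Since $\gamma H=H-1$,

$$c(r_z)\bigl(o,(y,\sigma)\bigr)=\sigma+\kappa_z+\frac bm\langle y,x(z)\rangle,$$

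where $\kappa_z$ does not depend on the action. Comparing the actions $(y,1)$ and $(-y,-1)$ and maximizing over $y$, we see that $K$-minimality forces

$$\frac1m\sum_i|x_i(z)|\le\frac{K-1}b.\tag{17}$$

Next, shape $r_z-r_{z^i}$ with the potential equal to $\pm2Hz_i$ at $i^\pm$ and zero elsewhere. This cancels the reward in the absorbing states and leaves magnitude $2b/m$ at the root. So $q(r_z-r_{z^i})\le2b/m$.

Half the difference between the values of $c(r_z)$ at $i^+$ and $i^-$ is $z_i-x_i(z)$. Stability thus gives

$$|2z_i-x_i(z)+x_i(z^i)|\le2b\Lambda/m.$$

Multiplying the expression inside by $z_i$ and averaging over $z$ gives $1-\mathbb E[z_ix_i(z)]\le b\Lambda/m$. Averaging over $i$ and using (17), we conclude that

$$\Lambda\ge\frac mb\left(1-\frac{K-1}b\right).$$

If $b=2(K-1)$, the right side is $m/(4(K-1))\ge m\Delta/4$. Otherwise it is $m\Delta(K-1)/(H-1)\ge m\Delta/2$. In both cases $\Lambda\ge N\Delta/16$. □

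For the version with four actions, replace the root by one state for each $y$, with actions $(\pm y,\pm1)$. The same proof gives $\Lambda\ge m\Delta/4$ with $2^m+2m$ states.

### D.3 Upper bound below the threshold

We use two classical results.

- **Kiefer–Wolfowitz [9].** For a space $V$ of functions on a finite set with $\dim V\le N$, there is a probability measure $\mu$ such that $\|v\|\le\sqrt N\|v\|_\mu$ for all $v\in V$. Here $\|\cdot\|_\mu$ is the $L^2(\mu)$ norm.
- **Brascamp–Lieb [3].** On a Euclidean space, suppose $U(v)-N|v|^2/2$ is convex. Under the density proportional to $e^{-U}$, a linear functional of norm $L$ has variance at most $L^2/N$.

**Lemma 4.** *For every $\varepsilon>0$, every MDP with at most $N$ states has a $(1+\varepsilon)$-minimal canonicalization that is $(4N/\varepsilon+2\varepsilon+3)$-stable.*

*Proof.* Let $V$ be the image of $G$, choose $\mu$ as above, and set $\beta=3N/(2\varepsilon)$. Sample $v\in V$ with density proportional to $e^{-U_r(v)}$, where

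$$U_r(v)=\beta\|r+v\|+\frac N2\|r+v\|_\mu^2.$$

Let $c_1(r)=r+\mathbb Ev$. This is equivalent to $r$, and constant on classes by translation invariance.

If $q(r)=1$, some $v_0$ has $U_r(v_0)\le\beta+N/2$. Convexity and integration by parts give

$$\mathbb EU_r(v)-U_r(v_0)\le\mathbb E\langle\nabla U_r(v),v-v_0\rangle=\dim V\le N.$$

Hence $\|c_1(r)\|\le\mathbb EU_r(v)/\beta\le1+\varepsilon$.

Now move along a line $r+t\xi$ with $\|\xi\|=1$. The density is locally Lipschitz in $t$ and has Gaussian tails. So each coordinate $e$ of $c_1$ is locally Lipschitz in $t$, and for almost every $t$,

$$\frac d{dt}c_1(r+t\xi)(e)=\xi(e)-\operatorname{Cov}\bigl(v(e),\partial_tU_{r+t\xi}(v)\bigr).$$

By the two results above, $\operatorname{Var}v(e)\le1$. The first term of $\partial_tU$ is bounded by $\beta$. The second is $N\langle v,\xi\rangle_\mu$ plus a constant, so its standard deviation is at most $\sqrt N$. Thus $c_1$ is $(1+\beta+\sqrt N)$-Lipschitz. Apply Lemma 1 and use $2\sqrt N\le N/\varepsilon+\varepsilon$. □

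*Proof of the upper bound in Theorem 3(b).* If $K-1\le(H-1)/2$, use Lemma 4 with $\varepsilon=K-1$. Then $1/\varepsilon\le2\Delta$, so $\Lambda\le8N\Delta+3H$.

Otherwise, put $\varepsilon=(H-1)/2$ and $\theta=2(H-K)/(H-1)\in(0,1)$. Take $\theta$ times the map from Lemma 4 plus $1-\theta$ times the midrange canonicalization. This is again a canonicalization, with minimality factor $\theta(1+\varepsilon)+(1-\theta)H=K$. Since

$$\frac\theta\varepsilon=\frac{4(H-K)}{(H-1)^2}\le4\Delta,$$

its stability constant is at most $16N\Delta+\max\{H+2,2H\}\le16N\Delta+3H$. □
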